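# Optimal Query Windows Can Be Expensive and Are Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract**—The light Chinese design pools $n$ specimens according to their residues modulo $w$ pairwise coprime integers just above $\sqrt n$, called query windows. The amount by which the windows exceed $\sqrt n$ is paid for in queries and barcodes. We show that minimizing this excess is NP-hard, although an instance consists of only two integers. Unless NP = ZPP, the minimum cannot even be approximated within a factor $(\log w)^{1/2-o(1)}$. The same construction produces intervals of $H$ consecutive integers in which every pairwise coprime subset has at most $H/(\log H)^{5/2-o(1)}$ elements. This improves the exponent $2$ that covering constructions give in a problem of Erdős and Selfridge.

## I. INTRODUCTION

Pooling allows a sequencer to screen many specimens for a rare allele with few DNA barcodes. Each additional pool that a specimen joins uses sequencing capacity, so the number of pools per specimen, called the weight, has to be small. For this purpose Erlich, Gordon, Brand, Hannon and Mitra [1] introduced the *light Chinese design*. Given $n$ specimens and a weight $w$, one sets $\kappa=\lceil\sqrt n\rceil-1$ and chooses pairwise coprime *query windows* $\kappa+s_1,\dots,\kappa+s_w$ with $s_i\ge1$. Every residue class of every window is a pool. The design uses $w\kappa+\sum s_i$ queries and $\kappa+\max s_i$ barcodes.

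Only the offsets $s_i$ are left to the designer. For $\kappa\to\infty$ and large $w$, it is argued in [1] that the optimal offsets have maximum about $w\log w$ and sum about $\frac12w^2\log w$. It is also argued that a polynomial algorithm attains the optimal sum with asymptotic ratio one. These arguments replace the number of sifted integers in a short interval by its average, so they do not cover thresholds $\kappa$ with unusual residues. The exact algorithm of [1] is an exhaustive search.

This suggests a question: *can the best windows be found efficiently for every number of specimens?* Finding a largest pairwise coprime subset of an arbitrary list is NP-hard for a simple reason, since one can encode a graph by giving each edge its own prime. Here the list is an interval. Two of its members can share a prime only if that prime divides their distance, and unwanted members cannot be deleted.

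We show that intervals are nevertheless rich enough. Minimizing the sum or the maximum of the offsets is NP-hard. Under randomized reductions, so is approximating either within a factor $c\sqrt{\log w}/(\log\log w)^3$. We also show that, on an arithmetic progression of thresholds, both optima exceed the estimates of [1] by a factor of at least $(\log w)^{3/2-o(1)}$.

### A. Related work

Erdős and Selfridge [2] studied the largest number $F(\kappa,H)$ of pairwise coprime integers in $(\kappa,\kappa+H]$. The known lower bounds for $\min_\kappa F(\kappa,H)$ have the form $H^{1/2-o(1)}$ [2], [3]. Erdős and Richards [4] related this minimum to coverings of an interval by one residue class per prime; see [5] for a recent account. The coverings of Rankin [6], of Ford, Green, Konyagin, Maynard and Tao [7], and of the recent tilted sieve (see [8]) all give upper bounds of the form $H/(\log H)^{2+o(1)}$. We know of no earlier bound with a larger exponent.

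Pairwise coprime subsets of intervals are also needed for residue number systems. Bajard and coauthors [9], [10] give practical algorithms for finding them. We know of no earlier hardness result for intervals.

Our construction begins with the Erdős–Rankin sieve [6]. The new step is to make the surviving integers conflict with one another, instead of covering them. The analysis uses Montgomery's inequality [11], in the spirit of restriction estimates for sifted sets [12], and the positivity of the Fejér kernel, as in the theory of van der Corput sets [13]. The planting step adapts the embedding of subdivisions by dependent random choice, due to Alon, Krivelevich and Sudakov [14].

Section II translates window selection into an independent set problem. Section III constructs intervals with few pairwise coprime integers. Section IV proves the hardness results, and Section V concludes. The appendices treat typical thresholds and the least common multiple form of the design.

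## II. THE WINDOW PROBLEM – PRELIMINARIES

### A. Notations

**Definition 1.** A set $S$ of positive integers is *feasible* for $\kappa$ if the numbers $\kappa+s$, $s\in S$, are pairwise coprime. Among feasible sets of size $w$, the least sum is denoted by $\sigma(\kappa,w)$ and the least maximum by $\delta(\kappa,w)$.

Thus $\delta(\kappa,w)\le H$ if and only if $F(\kappa,H)\ge w$. Every set $S$ of $w$ offsets satisfies
$$\sum_{s\in S}s\ \ge\ wH-\sum_{s\in S\cap[1,H]}(H-s).\tag{1}$$
In particular, $\sigma(\kappa,w)\ge (w-F(\kappa,H))H$.

The letters $p,q$ denote primes, logarithms are natural, and $\alpha(\Gamma)$ is the independence number of a graph $\Gamma$. We write $\mathrm e(\theta)=e^{2\pi i\theta}$, $\hat f(\theta)=\sum_s f(s)\mathrm e(s\theta)$ and $\|f\|^2=\sum_s|f(s)|^2$. All constants, including those implied by $\ll$ and $\asymp$, are absolute. The integer $H$ is always sufficiently large, and Table I lists the parameters that depend on it.

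**TABLE I. Parameters of the construction**

| Notation | Value | Meaning |
|---|---|---|
| $h,\ \ell$ | $\log H,\ \log\log H$ | |
| $y,\ z,\ x$ | $h^{20},\ H^{1/(6\ell)},\ H/h^{3/2}$ | Sieving ranges |
| $\rho$ | $\ell^3/h^2$ | Sieve density |
| $K$ | $\lfloor h^{1/2}/\ell^2\rfloor$ | Bound on multipliers |
| $L$ | An integer in $[H/\sqrt h,\,H]$ | Scale |
| $P_L$ | The primes in $(L/(2K),\,L/K]$ | Labels |

Every label exceeds $x$. We will often use
$$K^2h\rho\le 1/\ell,\qquad |P_L|\asymp L/(Kh).\tag{2}$$

### B. Window Selection As an Independent Set Problem

Let $R$ be the set of primes $s\in(x,H]$ such that $s\not\equiv1\pmod q$ for all $q\in(y,z]$, and put $R_L=R\cap[1,L]$. Since $z=H^{o(1)}$, the fundamental lemma of the sieve and the Bombieri–Vinogradov theorem [15] give the standard estimate
$$|R_L|\sim(\pi(L)-\pi(x))\prod_{y<q\le z}\Big(1-\frac1{q-1}\Big)\asymp\frac{\rho L}{\ell}.\tag{3}$$

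**Definition 2.** A pair $\{u,v\}\subset R_L$ is an *$L$-candidate* with *label* $p\in P_L$ if $|u-v|=mp$ for an integer $1\le m<K$. It is an *$L$-link* if, in addition, no third element of $R\cap[1,\ell L]$ is congruent to $u$ modulo $p$.

A candidate has only one label, because labels exceed $\sqrt H$.

Let $\Gamma$ be a graph on $R$ whose edges are links, possibly of different scales, with distinct labels. For $p\le H$ define
$$a_p=\begin{cases}u&\text{if $p$ labels an edge $\{u,v\}$ of $\Gamma$},\\ 1&\text{if } y<p\le z,\\ 0&\text{otherwise.}\end{cases}$$
We say that a positive integer $\kappa$ *realizes* $\Gamma$ if $\kappa\equiv-a_p\pmod p$ for every $p\le H$. These $\kappa$ form an arithmetic progression. Its least member has $O(H)$ bits and can be computed in time $H^{O(1)}$.

**Lemma 3.** Suppose that $\kappa$ realizes $\Gamma$.

(a) If $S\subset[1,H]$ is feasible, then $S\cap R$ is independent in $\Gamma$ and $|S\setminus R|\ll H/h^{5/2}$.

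(b) A set $S\subset R$ is feasible if, for each label $p$ used in $\Gamma$, at most one element of $S$ is congruent to $a_p$ modulo $p$.

*Proof.* For $p\le H$, we have $p\mid\kappa+s$ exactly when $s\equiv a_p\pmod p$. Hence a feasible set contains no edge of $\Gamma$.

For at most $\pi(x)\ll H/h^{5/2}$ elements $s\in S$, the number $\kappa+s$ has a prime factor $p\le x$. Any other $s\in S$ has no prime factor in $[2,y]\cup(z,x]$, and avoids the class $1$ modulo every $q\in(y,z]$. If such an $s$ has a prime factor above $x$, the cofactor is less than $h^{3/2}<y$. The cofactor is then $1$, and $s\in R$. Otherwise all prime factors of $s$ are at most $z$. By [16, Theorem III.5.1], the number of such integers up to $H$ is $\ll H\exp(-h/(2\log z))=H/h^3$. This proves (a).

For (b), a common prime factor $p$ of $\kappa+s$ and $\kappa+s'$ divides $s-s'$. So $p<H$ and $s\equiv s'\equiv a_p\pmod p$. If $p$ is not a label used in $\Gamma$, this class contains at most one element of $R$, namely $p$ itself. ∎

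### C. Sieve Estimates

Let $\mathcal Z$ be the set of primes in $(y,H^{1/100}]$. For $q\in\mathcal Z$, put $\omega(q)=2$ if $q\le z$, and $\omega(q)=1$ otherwise. The set $R$ misses $\omega(q)$ classes modulo $q$: the class $0$, and also the class $1$ when $q\le z$.

We use two classical facts [11]. Suppose that a set $U$ of integers misses $\nu(q)<q$ classes modulo each prime $q$. For squarefree $d$, let $g(d)=\prod_{q\mid d}\nu(q)/(q-\nu(q))$. Montgomery's inequality states that every finitely supported $f$ vanishing outside $U$ satisfies
$$\sum_{b\bmod d,\ (b,d)=1}|\hat f(\theta+b/d)|^2\ \ge\ g(d)\,|\hat f(\theta)|^2.\tag{4}$$
The large sieve states that if $U$ lies among $X$ consecutive integers, then $|U|\le(X+D^2)/\sum_{d\le D}g(d)$, where the sum is over squarefree $d$.

**Lemma 4.** Let $E$ be a set of at most $y$ primes. Let $\mathcal D_E$ be the set of squarefree $d\le H^{1/10}$ whose prime factors lie in $\mathcal Z\setminus E$. For $j\in\{1,2\}$,
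$$G_j:=\sum_{d\in\mathcal D_E}\ \prod_{q\mid d}\frac{j\omega(q)}{q-j\omega(q)}\ \gg\ \rho^{-j}.$$
Consequently, a set that lies in an interval of length $X\ge\sqrt H$ and misses $2\omega(q)$ classes modulo every $q\in\mathcal Z\setminus E$ has $O(\rho^2X)$ elements.

*Proof.* Put $V=\prod_{q\in\mathcal Z\setminus E}(1-j\omega(q)/q)$. Omitting $E$ changes this product by a factor of at most $(1-4/y)^{-y}=O(1)$. By Mertens' theorem,
$$V\ll\Big(\frac{(\log y)^2}{h\log z}\Big)^j\ll\rho^j.$$
Form a random squarefree $d$ by including each $q\in\mathcal Z\setminus E$ independently with probability $j\omega(q)/q$. The expectation of $\log d$ is at most $4\sum_{q\le H^{1/100}}(\log q)/q\le h/20$. Markov's inequality gives $VG_j=\Pr(d\le H^{1/10})\ge1/2$. The last assertion follows from the large sieve. ∎

**Lemma 5.** Let $\Theta\subset\mathbb R/\mathbb Z$ have at most $h^9$ points, and let $\Lambda$ be the set of points within distance $1/L$ of $\Theta$. Every $f$ supported on $R$ satisfies
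$$\int_\Lambda|\hat f|^2\ll\rho\|f\|^2.$$

*Proof.* For each pair $\theta,\theta'\in\Theta$, at most one fraction modulo $1$ with denominator at most $H^{1/5}$ lies within $2/L$ of $\theta-\theta'$. Indeed, distinct such fractions are at least $H^{-2/5}>4/L$ apart. Let $E$ consist of the primes dividing the reduced denominators of these fractions. Then $|E|\le h^{19}\le y$.

We claim that the translates $\Lambda+b/d$, over reduced fractions modulo $1$ with $d\in\mathcal D_E$, are disjoint. If two of them meet, then $b/d-b'/d'$ is one of the fractions just described, so all primes in its reduced denominator belong to $E$. This denominator also divides $dd'$, which has no prime factor in $E$. Hence $b/d\equiv b'/d'\pmod 1$.

Integrate (4) over $\Lambda$ and sum over $d\in\mathcal D_E$. By disjointness and Parseval's identity, $G_1\int_\Lambda|\hat f|^2\le\|f\|^2$. Now apply Lemma 4. ∎

## III. EXPENSIVE WINDOWS

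### A. Large Sets Contain Many Links

Both main results rest on the next lemma. It allows any half of the labels to be unavailable, which will let us use it repeatedly in Section IV.

For $T\subset P_L$, define a symmetric matrix $\mathbf A$ indexed by $R_L$. Put $A_{uv}=1-m/K$ if $\{u,v\}$ is an $L$-link with label $p\in T$ and $|u-v|=mp$. All other entries are zero. Let $\mu=\rho L/(Kh)$.

**Lemma 6.** There is a constant $C_0$ such that, whenever $|T|\ge|P_L|/2$:

(a) Every eigenvalue of $\mathbf A$ is at least $-C_0\mu$.

(b) Every $B\subset R_L$ with $|B|\ge C_0\rho L/K$ satisfies $\sum_{u,v\in B}A_{uv}\gg|B|^2/h$.

*Proof.* Define $\mathbf A'$ in the same way with candidates in place of links. For real $f$ supported on $R_L$,
$$f^{\mathsf T}\mathbf A'f=\int_0^1|\hat f|^2\,W,\qquad W(\theta)=\sum_{p\in T}\ \sum_{0<|m|<K}\Big(1-\frac{|m|}K\Big)\mathrm e(mp\theta).$$
The Fejér kernel is nonnegative, so $W\ge-|T|$. The frequencies $mp$ are distinct and have absolute value less than $L$. Therefore
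$$\int_0^1W^2\le2K|T|,\qquad |W'|\le2\pi LK|T|.$$

We first locate the points where $W<-\rho|T|$. Let $\Theta$ be a maximal $1/L$-separated set of such points. Within distance $r=\rho/(4\pi KL)$ of a point of $\Theta$, we have $W\le-\rho|T|/2$. These neighbourhoods are disjoint, so $|\Theta|\cdot2r\cdot\rho^2|T|^2/4\le2K|T|$. By (2),
$$|\Theta|\ll\frac{K^2L}{\rho^3|T|}\ll\frac{K^3h}{\rho^3}\le h^{17/2}.$$
Thus Lemma 5 applies, and by maximality $W\ge-\rho|T|$ outside the corresponding set $\Lambda$.

On $I=[-1/(8L),1/(8L)]$, every term $\mathrm e(mp\theta)$ has real part at least $1/\sqrt2$. Combining the three lower bounds gives
$$W\ \ge\ \frac{(K-1)|T|}{\sqrt2}\,1_I-|T|\,1_\Lambda-\rho|T|.$$
Since $\rho|T|\asymp\mu$, Lemma 5 yields
$$f^{\mathsf T}\mathbf A'f\ \ge\ \frac{(K-1)|T|}{\sqrt2}\int_I|\hat f|^2-O(\mu\|f\|^2).\tag{5}$$

Next we remove the candidates that are not links. Fix $u\in R_L$. If $\{u,u+mp\}$ is such a candidate, with $0<|m|<K$, then $u+m'p\in R$ for some $m'\notin\{0,m\}$ with $|m'|\le2K\ell$. Fix $m$ and $m'$. Modulo each $q\in\mathcal Z$, the number $p$ avoids the classes $(a-u)/m$ and $(a'-u)/m'$, where $a,a'\in\{0,1\}$ run over the $\omega(q)$ classes missed by $R$. These $2\omega(q)$ classes are distinct unless $q$ divides one of the integers
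$$(m-m')u+m'a-ma'.$$
These integers are nonzero because $u>x>3K\ell$, and they have $O(h)$ prime factors in total. By Lemma 4, there are $O(\rho^2L/K)$ choices of $p$.

Summing over $m$ and $m'$, every row of $\mathbf A'-\mathbf A$ has sum $O(K\ell\rho^2L)$, which is $O(\mu)$ by (2). This matrix is symmetric and has nonnegative entries, so its operator norm is $O(\mu)$. Hence (5) holds with $\mathbf A$ in place of $\mathbf A'$, which proves (a).

For $f=1_B$ we have $|\hat f|\ge|B|/\sqrt2$ on $I$. Since $K|T|/L\asymp1/h$, inequality (5) gives $\sum_{u,v\in B}A_{uv}\ge c|B|^2/h-O(\mu|B|)$ for some $c>0$. As $\mu h=\rho L/K$, part (b) follows for large $C_0$. ∎

### B. One Random Link per Prime

For each $p\in P_H$ independently, choose a uniformly random $H$-link with label $p$, if there is one. Denote the resulting graph on $R$ by $\Gamma_{\rm rand}$. It can be sampled in time $H^{O(1)}$.

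**Lemma 7.** With probability $1-o(1)$, we have $\alpha(\Gamma_{\rm rand})\ll\rho H/K$.

*Proof.* Fix $p$ and $m$. An integer $u$ with $u,u+mp\in R$ avoids $2\omega(q)$ classes modulo each $q\in\mathcal Z$, unless $q$ divides $(mp-1)mp(mp+1)$. There are $O(h)$ such exceptions. By Lemma 4, each label therefore belongs to $O(K\rho^2H)$ links.

Let $b=\lceil C_1\rho H/K\rceil$ with $C_1\ge C_0$, and fix $B\subset R$ of size $b$. By Lemma 6(b), $B$ contains $\gg b^2/h$ links. For a constant $c>0$ independent of $C_1$, the probability that none of them is chosen is at most
$$\exp\Big(-\frac{c\,b^2}{hK\rho^2H}\Big)\le\exp\Big(-\frac{cC_1b}{K^2h\rho}\Big)\le\exp(-cC_1b\ell).$$
There are at most $(eH/b)^b\le\exp(3b\ell)$ sets $B$. Choose $C_1\ge4/c$ and take a union bound. ∎

**Theorem 8.** For every large $H$, there is an arithmetic progression of thresholds $\kappa$ on which
$$F(\kappa,H)\ll\frac{H(\log\log H)^5}{(\log H)^{5/2}}.$$

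*Proof.* Let $\kappa$ realize a graph that satisfies Lemma 7. By Lemma 3(a), $F(\kappa,H)\ll\rho H/K+H/h^{5/2}\ll H\ell^5/h^{5/2}$. ∎

**Corollary 9.** For every large $w$, there is an arithmetic progression of thresholds $\kappa$ on which
$$\delta(\kappa,w)\gg\frac{w(\log w)^{5/2}}{(\log\log w)^5},\qquad \sigma(\kappa,w)\gg\frac{w^2(\log w)^{5/2}}{(\log\log w)^5}.$$

*Proof.* Take $H=\lfloor cw(\log w)^{5/2}/(\log\log w)^5\rfloor$ with $c>0$ small. Theorem 8 gives $F(\kappa,H)\le w/2$. Hence $\delta(\kappa,w)>H$, and $\sigma(\kappa,w)\ge wH/2$ by (1). ∎

### C. Comparison to Covering Constructions

If one class for each prime up to $X$ covers $[1,H]$, then $F(\kappa,H)\le\pi(X)$ for a suitable $\kappa$. The constructions in [6]–[8] reach $H=X(\log X)^{1+o(1)}$. Deducing Theorem 8 in this way would require $H=X(\log X)^{3/2-o(1)}$.

A covering bound pays one unit for every prime it uses. Our construction uses $H/h^{3/2-o(1)}$ labels, far more than the final bound, and pays only for the independence number of the graph they create. It gives no new covering and no new bound on prime gaps. The exponent $5/2$ is probably not final, since the covering conjectured by Maier and Pomerance [17] would give the exponent $3$.

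## IV. HARDNESS OF CHOOSING THE WINDOWS

### A. Planting a Graph in an Interval

Let $G$ be a graph with $N$ vertices, $M$ edges and maximum degree at most $3$, where $N$ is large. Put $H=N^3$. Let $G^*$ be obtained by replacing every edge of $G$ with a path of length $5$. It has $N+4M\le7N$ vertices and at most $8N$ edges. Inserting two vertices into an edge raises the independence number by exactly one [18], so $\alpha(G^*)=\alpha(G)+2M$.

**Lemma 10.** Let $B\subset R_L$ and $T\subset P_L$ satisfy $|B|\ge|R_L|/2$ and $|T|\ge|P_L|/2$. In deterministic time $H^{O(1)}$, one can find a copy of $G^*$ with vertices in $B$ whose edges are $L$-links with distinct labels in $T$.

*Proof.* All walks below lie in $B$ and use $L$-links with labels in $T$. We first count closed walks of length $5$. Let $\mathbf A_B$ be the principal submatrix of $\mathbf A$ on $B$, and let $\Delta$ be its average row sum. By (3) and Lemma 6(b),
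$$\Delta\gg|B|/h\gg\mu K/\ell.$$
The largest eigenvalue of $\mathbf A_B$ is at least $\Delta$, and by Lemma 6(a) every eigenvalue is at least $-C_0\mu$. The entries lie in $[0,1]$, so the squares of the eigenvalues sum to at most $\Delta|B|$. Therefore
$$\operatorname{tr}\mathbf A_B^5\ \ge\ \Delta^5-(C_0\mu)^3\Delta|B|\ =\ \Delta^5\big(1-O(h\ell^3/K^3)\big)\ \ge\ \Delta^5/2.$$
Since $\Delta\gg H/h^{7/2}$, there are at least $\tau H^5$ closed walks of length $5$, where $\tau=h^{-20}$.

Next we place the vertices of $G$. For $\mathbf v=(v_1,v_2,v_3,v_4)\in B^4$, let $X(\mathbf v)$ be the set of $u$ for which $u,v_1,v_2,v_3,v_4,u$ is a closed walk. The sizes of these sets sum to at least $\tau H^5$. Hence at least $\tau H^4/2$ tuples have $|X(\mathbf v)|\ge\tau H/2$.

Call a pair of vertices *poor* if it lies in $X(\mathbf v)$ for fewer than $H^{7/2}$ tuples. Summed over all tuples, the number of poor pairs in $X(\mathbf v)$ is at most $H^{11/2}$. So some $X(\mathbf v)$ has at least $\tau H/2$ elements and at most $2H^{3/2}/\tau$ poor pairs. By Turán's theorem, it has a subset with no poor pair and of size $\gg\tau^3\sqrt H$, which exceeds $N$. Enumeration finds the tuple, and the minimum-degree greedy algorithm finds the subset. Map the vertices of $G$ injectively into it.

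Finally, we route the edges of $G$ one at a time. The ends $u,u'$ of an edge are joined by at least $H^{7/2}$ walks $u,v_1,v_2,v_3,v_4,u'$. We discard three kinds of walks.

1. An inner vertex is repeated or already in use. There are $O(NH^3)$ such walks.
2. A step has a label already in use. There are $O(NKH^3)$ such walks, since the label and one end of a step leave at most $2K$ choices for the other end.
3. Two steps have the same label. Some $v_i$ belongs to exactly one of the two steps, and it has at most $2K$ choices once the other inner vertices are fixed. There are $O(KH^3)$ such walks.

As $NK=o(\sqrt H)$, a walk remains, and enumeration finds it. ∎

### B. The Reduction

We use the following consequence of the PCP theorem [19], [20]. There is a constant $\eta>0$ such that, given a graph $G$ on $N$ vertices with maximum degree at most $3$ and an integer $0\le k\le N$, it is NP-hard to distinguish
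$$\text{YES: }\ \alpha(G)\ge k\qquad\text{from}\qquad\text{NO: }\ \alpha(G)\le k-\eta N.$$

**Lemma 11.** Given $(G,k)$ and a scale $L$, one can construct in deterministic polynomial time a graph $\Gamma_L$ on $R_L$ and an integer $w_0\in[\,|R_L|/2,\ |R_L|\,]$ as follows. The edges of $\Gamma_L$ are $L$-links with distinct labels. In the YES case $\alpha(\Gamma_L)\ge w_0$, and in the NO case $\alpha(\Gamma_L)\le(1-\eta/15)w_0$.

*Proof.* Apply Lemma 10 a total of $J=\lfloor|R_L|/(14N)\rfloor$ times, each time to the unused vertices and labels. This uses at most $|R_L|/2$ vertices and at most $|R_L|=o(|P_L|)$ labels, so its hypotheses hold throughout. Let $\Gamma_L$ consist of the $J$ copies of $G^*$, with the other elements of $R_L$ isolated. Then
$$\alpha(\Gamma_L)=|R_L|-J\big(N+2M-\alpha(G)\big).$$
Set $w_0=|R_L|-J(N+2M-k)$. The claims follow from $N+2M\le4N$ and $|R_L|/15\le JN\le|R_L|/14$. ∎

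In the next two theorems, $\kappa$ is given in binary, while $w$ and the interval length are given in unary. Thus an algorithm may take time polynomial in $w$ and $\log\kappa$.

**Theorem 12.** Computing $\delta(\kappa,w)$ is NP-hard, and so is computing $\sigma(\kappa,w)$. It is also NP-hard to approximate $F$ within some constant factor greater than $1$.

*Proof.* Take $L=\lceil H/\ell\rceil$, and let $\kappa$ realize $\Gamma_L$, with the elements of $R\setminus R_L$ isolated. Since $\ell L\ge H$, the class of each link contains no third element of $R$. By Lemma 3(b), every independent subset of $R$ is feasible. By (3), $H/h^{5/2}=o(w_0)$.

In the YES case, $F(\kappa,L)\ge w_0$ and so $\delta(\kappa,w_0)\le L$. In the NO case, Lemma 3(a) gives $F(\kappa,L)\le(1-\eta/30)w_0$, and so $\delta(\kappa,w_0)>L$. This proves the claims about $\delta$ and $F$.

For the sum, put $R'=R\setminus R_L$, $w_1=w_0+|R'|$ and $\Sigma=\sum_{s\in R'}s$. In the YES case, adding $R'$ to an independent set of size $w_0$ in $R_L$ gives
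$$\sigma(\kappa,w_1)\le\Sigma+w_0L.$$
In the NO case, a feasible set has at most $(1-\eta/30)w_0$ elements in $[1,H]\setminus R'$. By (1),
$$\sigma(\kappa,w_1)\ \ge\ w_1H-\sum_{s\in R'}(H-s)-\Big(1-\frac\eta{30}\Big)w_0H\ =\ \Sigma+\frac{\eta}{30}w_0H.$$
This exceeds $\Sigma+w_0L$ for large $H$. ∎

To obtain a growing gap, we plant the instance in a shorter initial part of the interval. Random links then leave few usable windows in the remainder.

**Theorem 13.** There is a constant $c>0$ for which the following holds unless NP = ZPP. No polynomial-time algorithm finds, for all $\kappa$ and all large $w$, a feasible set of $w$ offsets with sum at most
$$c\,\frac{\sqrt{\log w}}{(\log\log w)^3}\ \sigma(\kappa,w).$$
The same holds for the maximum offset and $\delta(\kappa,w)$.

*Proof.* Take $L=\lceil C_2H\ell/K\rceil$, where $C_2$ is a large constant. Then $H/\sqrt h\le L\le H/2$, and in particular $P_L$ and $P_H$ are disjoint. Let $\Gamma$ consist of $\Gamma_L$ and those edges of $\Gamma_{\rm rand}$ that have both ends outside $R_L$. Let $\kappa$ realize $\Gamma$.

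The class of a retained random link contains no element of $R_L$. Hence, by Lemma 3(b), every independent set of $\Gamma_L$ is feasible. In the YES case we therefore always have
$$\delta(\kappa,w_0)\le L,\qquad\sigma(\kappa,w_0)\le w_0L.$$

Now consider the NO case. An independent set of $\Gamma$ meets $R\setminus R_L$ in an independent set of $\Gamma_{\rm rand}$. With probability $1-o(1)$, Lemmas 3(a), 7 and 11 give
$$F(\kappa,H)\le(1-\eta/15)w_0+O(\rho H/K).$$
By (3), $w_0\gg\rho L/\ell\ge C_2\rho H/K$. The implied constants do not depend on $C_2$, so for large $C_2$ we obtain $F(\kappa,H)\le(1-\eta/30)w_0$. Then
$$\delta(\kappa,w_0)>H,\qquad\sigma(\kappa,w_0)\ge\eta w_0H/30.$$

For both objectives, the two cases differ by a factor of at least
$$\frac{\eta H}{30L}\gg\frac{\sqrt h}{\ell^3}\asymp\frac{\sqrt{\log w_0}}{(\log\log w_0)^3}.$$
For small $c$, an algorithm as in the statement would let us accept every YES instance and reject every NO instance with probability $1-o(1)$. This gives NP $\subseteq$ coRP, and hence NP = ZPP. ∎

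## V. CONCLUSION

We have shown that the common factors of consecutive integers can encode a hard independent set problem. Optimal query windows are NP-hard to find. Unless NP = ZPP, no polynomial algorithm approximates their excess within a constant factor for all thresholds. In the worst case, the excess in barcodes is at least $w(\log w)^{5/2-o(1)}$.

Our thresholds may have $w^{1+o(1)}$ digits. The results thus concern the asymptotic regime of [1], and do not affect its computations for $w\le8$. For typical thresholds, the orders of magnitude given there are correct (Appendix A).

The true order of $\max_\kappa\delta(\kappa,w)$ remains open, between Corollary 9 and the bound $w^{2+o(1)}$ implied by [2]. It would also be of interest to derandomize Theorem 13.

## APPENDIX A: TYPICAL THRESHOLDS

The following routine second moment argument is included for comparison. Here $\gamma$ is Euler's constant.

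**Lemma 14.** As $w\to\infty$, for a set of thresholds $\kappa$ of density $1-o(1)$,
$$\delta(\kappa,w)\sim e^\gamma w\log w,\qquad\sigma(\kappa,w)\sim\tfrac12e^\gamma w^2\log w.$$
On this set, a polynomial algorithm attains both values asymptotically.

*Proof.* Put $H=\lceil2w\log w\rceil$ and $U=H/h^2$. Let $N_V(j)$ count the $s\in[1,j]$ for which $\kappa+s$ has no prime factor up to $V$. For $j\le H$, the offsets counted by $N_H(j)$ form a feasible set, and
$$N_H(j)\le F(\kappa,j)\le N_U(j)+\pi(U),\qquad\pi(U)=o(w).$$
Take $\kappa$ uniformly modulo $\prod_{p\le H}p$. For $V\in\{U,H\}$, the mean of $N_V(j)$ is $(1+o(1))e^{-\gamma}j/\log w$, and its variance is at most its mean [21]. Apply Chebyshev's inequality on a slowly growing grid of values of $j$, and use monotonicity. With probability $1-o(1)$, both $N_H(j)$ and $F(\kappa,j)$ equal $e^{-\gamma}j/\log w+o(w)$ for all $j\le H$.

Since $2e^{-\gamma}>1$, we have $N_H(H)\ge w$. For $i\le w$, the $i$-th smallest offset of any feasible set is at least $e^\gamma i\log w-o(w\log w)$. The first $w$ offsets counted by $N_H$ attain these bounds up to $o(w\log w)$, and trial division finds them. ∎

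## APPENDIX B: THE LEAST COMMON MULTIPLE FORMULATION

The design in [1] is first defined by the weaker requirement that any two windows have least common multiple at least $n$. Corollary 9 and the statements about $\sigma$ and $\delta$ in Theorems 12 and 13 also hold for this formulation. Choose the realizing threshold so that $\kappa\ge3H$, put $n=\kappa^2+1$, and measure offsets from $\kappa$.

Every feasible set remains valid, so the upper bounds are unchanged. Conversely, two windows in $(\kappa,\kappa+H]$ with a common factor have least common multiple at most $(\kappa+H)^2/2<n$. Hence the offsets in $[1,H]$ of any valid design form a feasible set.

At most one window has the form $\kappa-r$ with $r\ge0$. If it exists, all other windows exceed $\kappa^2/(\kappa-r)\ge\kappa+r$. For $r<H$, this window weakens (1) by at most $2H$. For $r\ge H$, the sum of all offsets is at least $(w-2)H$. Thus our lower bounds lose at most one window, or $2H$ in the sum. The gaps in the proofs are a constant fraction of the windows, or of order $wH$ or $w_0H$ in the sum, so they absorb these losses.
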